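\documentclass[12pt, reqno]{elsarticle}

\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{A Short Analysis of Look Ahead Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Look ahead thresholding, introduced by Ashbrock, uses the gradient of the least squares cost to decide which entries of a vector to keep. We give a short proof of Ashbrock's two main theorems, which state that the resulting iterative algorithm recovers sparse signals from exact and from noisy measurements. Both follow, with improved constants, from one inequality that controls the error and the gradient together. We also give a short proof of the average case bound for Gaussian matrices.
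\end{abstract}

\maketitle

\section{Introduction}

A signal with few non-zero entries can be determined by far fewer linear measurements than its dimension suggests. Compressed sensing asks how to carry out this recovery: given a matrix $A$ and a vector $y\approx Ax^*$, find the sparse vector $x^*$. When $A$ has the restricted isometry property (RIP), this can be done by iterative hard thresholding (IHT) \cite{BD08,BD09}, hard thresholding pursuit \cite{Foucart}, or CoSaMP \cite{NT}.

These algorithms enforce sparsity by keeping the entries of largest magnitude. Other rules consult the measurements as well. Among them are optimal $k$-thresholding \cite{Zhao}, natural thresholding \cite{ZL}, and the look ahead thresholding of Ashbrock \cite{Ashbrock}. The two main theorems of \cite{Ashbrock}, Theorems 3.5 and 3.8, are recovery guarantees for Iterative Look Ahead Thresholding (ILAT). Their proofs, the only ones we know of, use five lemmas. The rule is first recast as a nearest point problem for an auxiliary ``look ahead point''. The best sparse approximation of that point then supplies a second support, and the distances among the resulting vectors are estimated, once without noise and once with it. Are these constructions needed?

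We show that they are not. Straight from its definition, look ahead thresholding obeys the usual bound for hard thresholding up to a multiple of the gradient. The usual estimate for a gradient step, in turn, discards a non-negative term, and that term is at least the squared norm of this same gradient. The Cauchy--Schwarz inequality joins the two facts, and both theorems follow. The argument uses no auxiliary point and no separate treatment of noise, and it removes the restriction $\eta\le1$ on the look ahead parameter.

Section \ref{background} gives the definitions and the statements from \cite{Ashbrock}. Section \ref{convergence} proves the two main theorems. Section \ref{average} proves the remaining theorem of \cite{Ashbrock}, on the average case, from one lemma in place of the original six. None of the proofs relies on a result from the cited papers.

\section{Background Information}\label{background}

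Throughout, $A$ is a real $m\times d$ matrix with transpose $A^*$, $y\in\R^m$, and $1\le s\le d$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{op}$ for the operator norm. A vector is $s$-sparse if its support has at most $s$ elements, and $P_\Omega$ is the projection onto the coordinates in $\Omega\subset\{1,\dots,d\}$.

\begin{definition}
The restricted isometry constant $\delta_k$ of $A$ is the least $\delta\ge0$ such that $\bigl|\|Ah\|^2-\|h\|^2\bigr|\le\delta\|h\|^2$ for all $k$-sparse $h$.
\end{definition}

\subsection{Iterative Hard Thresholding}

The least squares cost and its gradient are
\[
C(x)=\|y-Ax\|^2,\qquad \nabla C(x)=-2A^*(y-Ax).
\]
IHT alternates the gradient step $x\mapsto x+A^*(y-Ax)$ with the operator $H_s$, which keeps $s$ entries of largest magnitude. Its analysis by Blumensath and Davies \cite{BD09} uses the fact that $\|H_s(z)-z\|\le\|v-z\|$ for every $s$-sparse $v$, so that
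\begin{equation}\label{hard}
\|H_s(z)-v\|\le2\|z-v\|.
\end{equation}

\subsection{Look Ahead Thresholding}

Fix $\eta\ge0$. Following \cite{Ashbrock}, put
\begin{equation}\label{surrogate}
f_{\eta,z}(x)=C(z)+2\eta\langle\nabla C(z),x-z\rangle+\|x-z\|^2,
\end{equation}
and define $H_{s,\eta}(z)=P_\Omega z$, where $\Omega$ minimizes $f_{\eta,z}(P_\Omega z)$ among sets of size $s$. Ties may be broken in any way (measurably, when $A$ is random). Since
\begin{equation}\label{scores}
f_{\eta,z}(P_\Omega z)=C(z)+\sum_{i\notin\Omega}z_iq_i,\qquad\text{where } q=z-2\eta\nabla C(z),
\end{equation}
the set $\Omega$ indexes the $s$ largest of the products $z_iq_i$. ILAT is the iteration
\[
x^0=0,\qquad a^t=x^{t-1}+A^*(y-Ax^{t-1}),\qquad x^t=H_{s,\eta}(a^t).
\]

For $\|A\|_{op}=1$ and $0\le\eta\le1$, the two main theorems of \cite{Ashbrock} read as follows.
\begin{enumerate}
\item[(I)] If $y=Ax^*$ with $x^*$ $s$-sparse, and $\rho=(1+\sqrt{1+4\eta^2})\sqrt{\delta_{2s}}<1$, then $\|x^t-x^*\|\le\rho^t\|x^0-x^*\|$, and so $x^t\to x^*$.
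\item[(II)] If $y=Ax^*+e$ with $x^*$ arbitrary, $\tilde e=y-AH_s(x^*)$, and $\rho=(2+2\eta)\sqrt{\delta_{2s}}<1$, then
\[
\|x^t-H_s(x^*)\|\le\rho\|x^{t-1}-H_s(x^*)\|+(2+8\eta)\|\tilde e\|.
\]
\end{enumerate}

\section{Iterative Look Ahead Thresholding Converges under the RIP}\label{convergence}

We prove one lemma for each half of an iteration and then deduce (I) and (II).

\subsection{Technical Lemmas}

The first lemma is the argument for \eqref{hard}, with the linear term of \eqref{surrogate} carried along.

\begin{lemma}\label{threshold_lemma}
For every $z\in\R^d$, every $s$-sparse $v$, and every $\eta\ge0$,
\[
\|H_{s,\eta}(z)-v\|\le2\|z-v\|+2\eta\|\nabla C(z)\|.
\]
\end{lemma}

\begin{proof}
Let $\alpha=\|H_{s,\eta}(z)-z\|$, $\beta=\|z-v\|$ and $\gamma=\eta\|\nabla C(z)\|$. Take a set $S\supset\supp v$ of size $s$, so that $\|P_Sz-z\|\le\beta$. By Cauchy--Schwarz and the definition of $H_{s,\eta}$,
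\[
\alpha^2-2\gamma\alpha\le f_{\eta,z}(H_{s,\eta}(z))-C(z)\le f_{\eta,z}(P_Sz)-C(z)\le\beta^2+2\gamma\beta.
\]
Thus $(\alpha-\gamma)^2\le(\beta+\gamma)^2$, and $\|H_{s,\eta}(z)-v\|\le\alpha+\beta\le2\beta+2\gamma$.
\end{proof}

The second lemma says that one gradient step controls both terms on the right at once.

\begin{lemma}\label{gradient_lemma}
Let $\|A\|_{op}\le1$, let $x$ and $v$ be $s$-sparse, and let $a=x+A^*(y-Ax)$. Then
\[
\|a-v\|^2+\|\nabla C(a)\|^2\le\delta_{2s}\|x-v\|^2+\|y-Av\|^2.
\]
\end{lemma}

\begin{proof}
Put $h=x-v$ and $r=y-Ax$. The squared norms of $a-v=h+A^*r$ and $y-Av=Ah+r$ have the same cross term, so
\begin{equation}\label{identity}
\|a-v\|^2+\bigl(\|r\|^2-\|A^*r\|^2\bigr)=\bigl(\|h\|^2-\|Ah\|^2\bigr)+\|y-Av\|^2.
\end{equation}
The bracket on the right is at most $\delta_{2s}\|h\|^2$, because $h$ is $2s$-sparse. For the bracket on the left, let $G=AA^*$, so that $\nabla C(a)=-2A^*(I-G)r$. Every eigenvalue $\lambda$ of $G$ lies in $[0,1]$, and $4\lambda(1-\lambda)\le1$. Hence
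\[
\|\nabla C(a)\|^2=\langle r,4G(I-G)^2r\rangle\le\langle r,(I-G)r\rangle=\|r\|^2-\|A^*r\|^2.\qedhere
\]
\end{proof}

Identity \eqref{identity} is the completed square form of the surrogate functional of Daubechies, Defrise and De Mol \cite[Section 2]{DDD}, which was applied to IHT in \cite{BD08}. With $y=Av$ and the gradient term omitted, the lemma amounts to \cite[Lemma 3.2]{Ashbrock}. Our observation is that the gradient term can be included at no cost.

Now let $\|A\|_{op}\le1$, let $v$ be $s$-sparse, and let $t\ge1$. Apply Lemma \ref{threshold_lemma} with $z=a^t$, then Cauchy--Schwarz in $\R^2$, then Lemma \ref{gradient_lemma} with $x=x^{t-1}$:
\begin{align}
\|x^t-v\|^2&\le4(1+\eta^2)\bigl(\|a^t-v\|^2+\|\nabla C(a^t)\|^2\bigr)\nonumber\\
&\le4(1+\eta^2)\bigl(\delta_{2s}\|x^{t-1}-v\|^2+\|y-Av\|^2\bigr).\label{main}
\end{align}
It remains only to choose $v$.

\subsection{Noiseless Convergence}

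\begin{theorem}\label{noiseless}
Let $\|A\|_{op}\le1$, $\eta\ge0$, and $y=Ax^*$ with $x^*$ $s$-sparse. Then the ILAT iterates satisfy
\[
\|x^t-x^*\|\le\rho^t\|x^0-x^*\|,\qquad \rho=2\sqrt{1+\eta^2}\,\sqrt{\delta_{2s}},
\]
for all $t\ge1$. They therefore converge to $x^*$ whenever $\delta_{2s}<\frac{1}{4(1+\eta^2)}$.
\end{theorem}

\begin{proof}
Take $v=x^*$ in \eqref{main} and iterate.
\end{proof}

This contains (I), since the triangle inequality for $(2,2\eta)=(1,0)+(1,2\eta)$ gives $2\sqrt{1+\eta^2}\le1+\sqrt{1+4\eta^2}$.

\subsection{Noisy Convergence}

\begin{theorem}\label{noisy}
Let $\|A\|_{op}\le1$, $\eta\ge0$, and $y=Ax^*+e$ with $x^*\in\R^d$ and $e\in\R^m$ arbitrary. Put $\tilde e=y-AH_s(x^*)$. Then for all $t\ge1$ the ILAT iterates satisfy
\[
\|x^t-H_s(x^*)\|\le2\sqrt{1+\eta^2}\,\Bigl(\sqrt{\delta_{2s}}\,\|x^{t-1}-H_s(x^*)\|+\|\tilde e\|\Bigr).
\]
\end{theorem}

\begin{proof}
Take $v=H_s(x^*)$ in \eqref{main} and use the subadditivity of the square root.
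\end{proof}

This contains (II), since $2\sqrt{1+\eta^2}\le2+2\eta\le2+8\eta$.

\section{Average Case Analysis}\label{average}

Theorem 4.7 of \cite{Ashbrock} concerns a single thresholding step for a matrix with independent $N(0,\frac1m)$ entries. It states that $\E\|H_{s,\eta}(z)-x^*\|\le\rho\|z-x^*\|$ for some $\rho<2$, provided $0<\eta<\frac{m}{2(m+d+1)}$. Here the direction of the gradient matters as well as its length, so we need a variant of Lemma \ref{threshold_lemma}. We obtain it by comparing the wrongly discarded coordinates with the wrongly kept ones. This is the device behind the constant $\sqrt3$ in Foucart's analysis of hard thresholding \cite{Foucart}, adapted here to the products in \eqref{scores}.

\begin{lemma}\label{exchange_lemma}
Let $z\in\R^d$, let $v$ be $s$-sparse, and let $q=z-2\eta\nabla C(z)$. Then
\[
\|H_{s,\eta}(z)-v\|^2\le2\|z-v\|^2+\|q-v\|^2.
\]
\end{lemma}

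\begin{proof}
Write $H_{s,\eta}(z)=P_\Omega z$ and $c_i=(z_i-v_i)^2+(q_i-v_i)^2$. For every $i$,
\[
c_i+2z_iq_i-v_i^2=(z_i+q_i-v_i)^2\ge0.
\]
As $\Omega$ has at least as many elements as $\supp v$, we can pair the indices $i\in(\supp v)\setminus\Omega$ with distinct indices $j\in\Omega\setminus\supp v$. For each pair we have $z_iq_i\le z_jq_j$ by \eqref{scores}, and $v_j=0$. Therefore
\[
v_i^2\le c_i+2z_iq_i\le c_i+2z_jq_j\le c_i+z_j^2+q_j^2=c_i+c_j.
\]
No index occurs twice, so summing gives $\sum_{i\notin\Omega}v_i^2\le\|z-v\|^2+\|q-v\|^2$. The coordinates in $\Omega$ contribute at most a further $\|z-v\|^2$ to $\|P_\Omega z-v\|^2$.
\end{proof}

Only one random term is left to average.

\begin{theorem}\label{average_theorem}
Fix $z,x^*\in\R^d$ with $x^*$ $s$-sparse. Let $A$ have independent $N(0,\frac1m)$ entries, let $y=Ax^*$, and put $\kappa=\frac{m+d+1}{m}$. For every $\eta\ge0$,
\[
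\E\|H_{s,\eta}(z)-x^*\|\le\rho\|z-x^*\|,\qquad\rho=\sqrt{3-8\eta+16\kappa\eta^2}.
\]
In particular, $\rho<\sqrt3<2$ when $0<\eta<\frac{m}{2(m+d+1)}$.
\end{theorem}

\begin{proof}
Let $w=z-x^*$, so that $q-x^*=(I-4\eta A^*A)w$. By Lemma \ref{exchange_lemma} and Jensen's inequality, it is enough to show that
\begin{equation}\label{moment}
\E\|(I-4\eta A^*A)w\|^2=(1-8\eta+16\kappa\eta^2)\|w\|^2.
\end{equation}
Both sides are homogeneous in $w$, and $AU$ has the same law as $A$ for every orthogonal $U$. We may therefore take $w=(1,0,\dots,0)$ in \eqref{moment}. In terms of the columns $A_j$ of $A$, the left side is then
\[
1-8\eta\,\E\|A_1\|^2+16\eta^2\Bigl(\E\|A_1\|^4+\sum_{j=2}^d\E\langle A_j,A_1\rangle^2\Bigr).
\]
The chi-squared variable $m\|A_1\|^2$ has mean $m$ and variance $2m$, so $\E\|A_1\|^2=1$ and $\E\|A_1\|^4=1+\frac2m$. For $j\ge2$, independence gives $\E\langle A_j,A_1\rangle^2=\frac1m\E\|A_1\|^2=\frac1m$. The bracket is thus $1+\frac2m+\frac{d-1}m=\kappa$.
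\end{proof}

We close this section with two remarks. First, the proof in \cite{Ashbrock} ends with the explicit constant $2\sqrt{1-4\eta+8\kappa\eta^2}$. Its square exceeds our $\rho^2$ by $1-8\eta+16\kappa\eta^2\ge(1-4\eta)^2\ge0$, so that bound is recovered too. Second, a constant below $2$ does not by itself show an advantage over hard thresholding: Shen and Li \cite[Theorem 1]{SL} proved that \eqref{hard} holds with $(1+\sqrt5)/2$ in place of $2$.

\section{Conclusions}

The noiseless and noisy guarantees for ILAT are two cases of inequality \eqref{main}. That inequality holds because the gradient, which is the only extra cost of looking ahead, fits into the slack of the estimate for a gradient step. The resulting condition $\delta_{2s}<\frac1{4(1+\eta^2)}$ applies to every $\eta\ge0$, with or without noise. At $\eta=1$ it reads $\delta_{2s}<\frac18$, where (I) requires $\delta_{2s}<(1+\sqrt5)^{-2}\approx0.095$ and (II) requires $\delta_{2s}<\frac1{16}$.

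We have preferred short proofs to optimal constants. For instance, using Lemma \ref{exchange_lemma} instead of Lemma \ref{threshold_lemma}, with Cauchy--Schwarz applied to $q-v$, replaces $4(1+\eta^2)$ by $3+4\eta^2$ in \eqref{main}. Both bounds get worse as $\eta$ grows, so they do not explain the good performance for large $\eta$ reported in the experiments of \cite{Ashbrock}.

\end{document}
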